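# The Largest Stable Island of a Dense Signed Consensus Network: Guarantees and Approximation Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*— Negative edges can destabilize a consensus network, and controlled islanding responds by cutting a stable subnetwork loose from the rest. We ask how many nodes one stable island can be guaranteed to save, and how well the largest stable island can be approximated. For complete networks with weights $\pm1$ and at most a fraction $q$ of negative edges, we prove that the two questions have the same asymptotic answer, unless P = NP, in two regimes. The answer is $(1+\sqrt{1-4q})/2$ for every $q\le 1/4$, and it is $1-2q$ whenever $1/(1-2q)$ is a positive integer. For all other $q<1/2$ we determine both answers to within $1/24$. In particular, saving half as many nodes as the optimum is possible in polynomial time for fixed $q<1/4$ and is NP-hard for $q>1/4$. The guarantee extends to weights in $[-1,1]$ with mean at least $1-2q$ over all node pairs. It is attained by a deterministic algorithm whose island reaches consensus at a rate linear in the network size. For networks of maximum degree four, we show that no constant ratio is achievable unless P = NP.**

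## I. Introduction

Networks of coupled agents rely on their couplings to reach agreement. When some couplings become antagonistic, the same mechanism amplifies disagreement and carries it to every node. Controlled islanding sacrifices part of such a network so that the remainder is stable. The choice is delicate, since a discarded node takes its stabilizing edges with it along with its harmful ones. A subset of a stable island therefore need not be stable.

Cheng, Niu, Clark, and Poovendran [1] proposed a local search that builds Lyapunov conditions into the selection of islands. On signed consensus networks with about 30% to 40% negative edges, it produced one stable island and gave up the other nodes. They state a $1/2$-optimality bound, but it concerns a penalized objective and does not compare the number of nodes saved with the optimum. Two questions remain. How large a stable island must exist for a given share of negative edges? How close to the largest one can any efficient method come?

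This paper treats both questions for the signed consensus model of [1], with unit node costs and one stable island. Weights lie in $[-1,1]$, and $q$ bounds the *negativity*, which for a complete $\pm1$ network is the fraction of negative edges. Our contributions are the following.

- We prove a Turán-type theorem for the largest Laplacian eigenvalue of induced subgraphs of dense weighted graphs.
- For fixed $q$, $\epsilon>0$ and large $n$, we compute in polynomial time a stable island with at least $(\ell(q)-\epsilon)n$ of the $n$ nodes. Here $\ell(q)=(1+\sqrt{1-4q})/2$ for $q\le1/4$ and $\ell(q)=1-2q$ for $1/4\le q<1/2$.
- We construct complete $\pm1$ networks on which it is NP-hard to tell whether almost all nodes can be saved or only a fraction $u(q)+\epsilon$. The explicit function $u$ equals $\ell$ for $q\le1/4$ and at $q=1/3,3/8,2/5,\ldots$, and exceeds it by at most $1/24$ elsewhere. Where they agree, the best approximation ratio is just the share of nodes that can always be saved.
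- We show that sparse networks admit no constant approximation ratio unless P = NP, however small the fraction of their edges that are negative.

Section II reviews earlier work, and Section III gives the model and background. Section IV states the problem and proves the guarantee. Section V proves the limits, and Section VI treats sparse networks. Section VII concludes.

## II. Related Work

Submodular methods for islanding first optimized proxies for stability such as coherency [2]. Lyapunov conditions entered the objective in [1]. The approach was extended to reconnection in [3], with a performance guarantee for the inner loop at fixed sample sets. Semidefiniteness of a given signed Laplacian was related to effective resistance in [4]. Selecting input nodes to stabilize a signed network was studied in [5]. Input selection passes to a principal submatrix of the Laplacian, whereas islanding also changes the diagonal. To our knowledge, the size of the largest stable island has not previously been bounded in terms of the share of negative edges.

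The closest combinatorial results control degrees. The greedy deletion argument for full subgraphs [6] finds about $\sqrt{1-2q}\,n$ nodes of a complete $\pm1$ network with nonnegative signed degrees. That condition is necessary for stability but not sufficient. Kogan [7], settling a conjecture of Caro and Hansberg, proved that a graph of average degree $d$ has an induced subgraph of maximum degree at most $k$ on at least $(k+1)n/(d+k+1)$ nodes. Laplacian eigenvalues are at most twice the maximum degree, so this yields a stable island of about $(1-4q)n$ nodes. That bound vanishes at $q=1/4$, where we show that the answer is $n/2$. Theorem 1 removes the factor of two in the dense regime. Oveis Gharan and Rezaei [8] gave bicriteria algorithms for large induced expanders. These lose a factor in the eigenvalue and so do not preserve a stability threshold.

We borrow several ideas. The quadratic program in Lemma 4 is of Motzkin–Straus type [9], and its second-order condition is the lowest-eigenvalue condition for stable equilibria of network games in [10]. Encoding a hard graph problem in a signed bilinear form is the idea behind the hardness of weighted bicliques [11]. Section VI adapts the forbidden-pairs reduction of [12].

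## III. Preliminaries

This section defines the networks and islands under study and records two standard tools.

### A. System and Islanding Model

A *network* on $V=\{1,\ldots,n\}$ is a symmetric matrix $\Gamma$ with zero diagonal and rational entries in $[-1,1]$. Its edges are the pairs with $\Gamma_{ij}\ne0$. It is a *complete $\pm1$ network* if all off-diagonal entries are $\pm1$. Its *negativity* is

$$\nu(\Gamma)=\frac{1}{n(n-1)}\sum_{i\ne j}\frac{1-\Gamma_{ij}}{2}.$$

A missing edge counts as half a negative edge. Hence a bound $\nu\le q<1/2$ forces the network to be dense.

For a symmetric matrix $M$ with zero diagonal and $S\subseteq V$, the Laplacian $L_S(M)$ is the symmetric matrix with

$$x^TL_S(M)x=\sum_{i<j,\ i,j\in S}M_{ij}(x_i-x_j)^2,\qquad x\in\mathbb R^S .$$

We write $M_S$ for a principal submatrix, $M(U,U')=\sum_{i\in U,j\in U'}M_{ij}$, and $|z|=\sum_iz_i$ for a vector $z$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm.

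An *island* is a nonempty set $S$ that induces a connected subgraph. Once separated, it evolves by $\dot x=-L_S(\Gamma)x$. As in [1, Sec. V-A], it is *stable* if $L_S(\Gamma)\succeq0$.

A nonempty set $S$ has *rate* $\delta>0$ if $x^TL_S(\Gamma)x\ge\delta\|x\|^2$ for all $x\perp\mathbf 1$. Such a set is connected, since otherwise the centered indicator of a component would lie in the kernel. It is thus a stable island, on which disagreement decays at least as fast as $e^{-\delta t}$.

### B. Background on Derandomization and Hardness

The first tool is the method of conditional expectations [13].

*Lemma 1:* Let $\Psi$ be a rational polynomial of bounded degree in independent two-valued random variables with rational values and probabilities. An outcome of positive probability with $\Psi\le\mathbb E\Psi$ can be found in deterministic polynomial time.

The second is the hardness of approximating the independence number $\alpha(H)$ [14], [15].

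*Lemma 2:* Fix $C>1$. Given a graph $H$ on $h$ vertices and an integer $1\le\kappa\le h$, it is NP-hard to distinguish $\alpha(H)\ge C\kappa$ from $\alpha(H)\le\kappa$.

## IV. Problem Formulation

We state the problem, construct fractional islands, and then round them to stable islands.

### A. Problem Statement

Every single node is a stable island, so the cost of instability in [1] can be made zero by removing all edges. To exclude this, we ask for one stable island, as obtained in the experiments of [1].

*Problem 1:* Given $\Gamma$, find a stable island of maximum size. We denote this size by $\mathrm{OPT}(\Gamma)$.

Let $\sigma(q)$ be the supremum of the $c$ such that $\mathrm{OPT}(\Gamma)\ge cn$ for all sufficiently large networks with $\nu(\Gamma)\le q$. Let $\rho(q)$ be the supremum of the $c$ such that some deterministic polynomial-time algorithm finds a stable island of size at least $c\,\mathrm{OPT}(\Gamma)$ whenever $\nu(\Gamma)\le q$. Our lower bound on both is

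$$\ell(q)=\begin{cases}\frac12\left(1+\sqrt{1-4q}\right),&0\le q\le 1/4,\\ 1-2q,&1/4\le q<1/2.\end{cases}$$

For the upper bound, define

$$\varphi(s)=\lfloor 1/s\rfloor s^2+\left(1-\lfloor 1/s\rfloor s\right)^2 .$$

This is a continuous increasing bijection of $(0,1]$, with $\varphi(1/k)=1/k$ for positive integers $k$. We set $u(q)=\varphi^{-1}(1-2q)$.

### B. Fractional Islands

Let $B_{ij}=1-\Gamma_{ij}$ for $i\ne j$ and $B_{ii}=0$. Then

$$L_S(\Gamma)=|S|I-\mathbf 1\mathbf 1^T-L_S(B).\tag{1}$$

We therefore seek a set whose size exceeds the largest eigenvalue of $L_S(B)$.

In Lemmas 3–5, $B$ is any symmetric rational matrix with zero diagonal and entries in $[0,2]$, and $\mu>0$ is rational. We put $b=B(V,V)$ and $A=B/\mu$.

*Definition 1:* A vector $z\in[0,1]^n$ is *$\mu$-feasible* if, for all $x\in\mathbb R^n$,

$$\sum_{i<j}B_{ij}z_iz_j(x_i-x_j)^2\le\mu\sum_iz_ix_i^2 .$$

For the indicator of a set $S$, this says $L_S(B)\preceq\mu I$. Expanding the squares shows that $z$ is $\mu$-feasible if and only if the form

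$$Q_z(x)=\sum_iz_i\big(1-(Az)_i\big)x_i^2+\sum_{i,j}A_{ij}z_iz_jx_ix_j\tag{2}$$

is positive semidefinite. Our first construction thins each node in proportion to its degree.

*Lemma 3:* A $\mu$-feasible $z$ with $|z|\ge n-b/(2\mu)$ can be computed in polynomial time.

*Proof:* Start with $T=V$ and write $d_i=\sum_{j\in T}A_{ij}$. While some $i\in T$ has $d_i\ge1$, delete it from $T$ and update the degrees. No deletion decreases $|T|-A(T,T)/2$. At the end, set $z_i=1-d_i/2$ on $T$ and $z_i=0$ elsewhere. Then

$$|z|=|T|-A(T,T)/2\ge n-b/(2\mu).$$

A node of $T$ with $d_i=0$ contributes only $x_i^2$ to (2). For the other nodes of $T$,

$$1-(Az)_i=\sum_{j\in T}A_{ij}p_{ij},\qquad p_{ij}=\frac{1-d_i}{d_i}+\frac{d_j}{2}>0 .$$

Hence the rest of (2) is the sum, over pairs $i<j$ in $T$ with $A_{ij}>0$, of

$$A_{ij}\left(p_{ij}z_ix_i^2+2z_iz_jx_ix_j+p_{ji}z_jx_j^2\right).$$

Each of these forms is positive semidefinite, because

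$$p_{ij}p_{ji}=\frac{(1-d_i)(1-d_j)}{d_id_j}+\Big(1-\frac{d_i}2\Big)\Big(1-\frac{d_j}2\Big)\ge z_iz_j. \qquad ■$$

The second construction is stronger when $b>\mu n$.

*Lemma 4:* A $\mu$-feasible $z$ with $|z|\ge\mu n^2/(\mu n+b)$ can be computed in polynomial time.

*Proof:* Let $M=I+A$ and $\Phi(z)=2|z|-z^TMz$. Start from the constant vector with entries $\mu n/(\mu n+b)$, at which $\Phi=\mu n^2/(\mu n+b)>0$. We keep $z\ge0$ and never decrease $\Phi$, so the support $T$ of $z$ stays nonempty. Each step has two cases.

Suppose $M_T$ is not positive definite. Gaussian elimination gives a nonzero rational $v$, supported on $T$, with $v^TMv\le0$. Choose its sign so that $(\mathbf 1-Mz)^Tv\ge0$. Then $\Phi(z+tv)\ge\Phi(z)$ for all $t\ge0$. The vector $v$ has a negative entry, since otherwise $v^TMv\ge\|v\|^2$. Move along $v$ until a coordinate in $T$ first vanishes.

Suppose $M_T$ is positive definite. Then $z^*=M_T^{-1}\mathbf 1$ maximizes the concave function $\Phi$ on $\mathbb R^T$. If $z^*\ge0$, return $z^*$. Otherwise move toward $z^*$ until a coordinate in $T$ first vanishes.

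Every move shrinks $T$, so there are at most $n$ steps. Write $z$ as an integer vector over a common denominator. A move multiplies this list of integers by an integer matrix built from $v$ or $z^*$. Both vectors are computed, up to sign, from $M_T$ alone. Bit lengths therefore grow additively and remain polynomial.

The returned vector satisfies $z_i+(Az)_i=1$ on $T$. Thus $z_i\le1$ and $|z|=\Phi(z)\ge\mu n^2/(\mu n+b)$. With $y_i=z_ix_i$, (2) becomes $Q_z(x)=y^TMy$, which is nonnegative because $y$ is supported on $T$. ■

### C. Islanding Framework

We next show that rounding changes both the size and the eigenvalue bound only slightly.

*Lemma 5:* Let $\mu\le n$, and let $\eta$ be rational with $n^{-1/6}\le\eta\le1/8$. From a rational $\mu$-feasible $z$, one can compute in polynomial time a set $S$ with

$$|S|\ge|z|-\eta n,\qquad L_S(B)\preceq(\mu+18\eta n)I .$$

*Proof:* Restrict all vectors and matrices to the support of $z$. The diagonal of (2) gives $(Bz)_i\le\mu$, so

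$$D_i=\mu+\eta n-(Bz)_i\in[\eta n,2n].$$

Let $D=\mathrm{diag}(D_i)$, $Z=\mathrm{diag}(z)$, and $K=D^{-1/2}BD^{-1/2}$. Each column $K_i$ has $\|K_i\|^2\le4/(\eta^2n)$. Substituting $x=D^{-1/2}g$ in (2) and using $\mu-(Bz)_i\le D_i$ gives

$$g^TZg+g^TZKZg\ge0\quad\text{for all }g.\tag{3}$$

Let $\xi_i\in\{0,1\}$ be independent with mean $z_i$, and let $\Xi=\mathrm{diag}(\xi)$. Define

$$\Delta=K(\Xi-Z)K=\sum_i(\xi_i-z_i)K_iK_i^T,$$

$$\Psi=\frac{\|\Delta\|_F^2}{4\eta^2}+\frac{\|B(\xi-z)\|^2}{n^2}+\frac{4(|\xi|-|z|)^2}{n}.$$

Since $\mathrm{Var}(\xi_i)\le1/4$, the three terms have expectations at most $1/(\eta^6n)\le 1$, $1$, and $1$. The numbers $(K_i^TK_j)^2$ are rational, so Lemma 1 applies. It yields $\xi$ with $\Psi\le3$, and hence

$$\|\Delta\|\le4\eta,\qquad\|B(\xi-z)\|^2\le4n^2,\qquad|\xi|\ge|z|-\sqrt n .$$

Let $S_0=\{i:\xi_i=1\}$. We claim that $K_{S_0}\succeq-(1+8\eta)I$. Let $f$ be a unit eigenvector of $K_{S_0}$ with eigenvalue $-\lambda<-1$, extended by zeros. Put $g=-Kf/\lambda$, so that $\Xi g=f$, and let $r=(g^TZg)^{1/2}$. Then

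$$KZg=-\lambda g+\Delta f/\lambda,\qquad r^2=1-f^T\Delta f/\lambda^2\ge1/2 .$$

Since $\|Zg\|\le r$, inequality (3) gives $0\le(1-\lambda)r^2+4\eta r$. Thus $\lambda-1\le4\eta/r\le8\eta$, which proves the claim.

Let $S$ consist of the $i\in S_0$ with $(B\xi)_i\le(Bz)_i+\eta n$. At most $4/\eta^2$ nodes of $S_0$ are excluded, so

$$|z|-|S|\le\sqrt n+4/\eta^2\le(\eta^3+4\eta^4)n\le\eta n .$$

By the claim, $-B_S\preceq(1+8\eta)D_S\preceq D_S+16\eta nI$. Since $B$ is entrywise nonnegative, the $i$-th diagonal entry of $L_S(B)$ is at most $(Bz)_i+\eta n$. Adding these two bounds gives $L_S(B)\preceq(\mu+18\eta n)I$. ■

Algorithm 1 combines the three lemmas.

**Algorithm 1** Selection of an island

```
Input: matrix B, threshold μ, accuracy η
1: z¹ ← degree-thinned vector of Lemma 3
2: z² ← stationary vector of Lemma 4
3: z  ← whichever of z¹, z² has the larger sum
4: return the set S obtained from z by Lemma 5
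```

*Theorem 1:* Let $B$ be a symmetric rational $n\times n$ matrix with zero diagonal, entries in $[0,2]$, and entry sum $b$. For rational $0<\mu\le n$ and $n^{-1/6}\le\eta\le1/8$, Algorithm 1 returns in polynomial time a set $S$ with $L_S(B)\preceq(\mu+18\eta n)I$ and

$$|S|\ge\max\Big\{n-\frac b{2\mu},\ \frac{\mu n^2}{\mu n+b}\Big\}-\eta n .$$

*Proof:* Apply Lemma 5 to the larger of the vectors from Lemmas 3 and 4. ■

Choosing $\mu$ just below the resulting size gives a stable island.

*Theorem 2:* Fix $q\in[0,1/2)$ and $\epsilon>0$. There are a constant $\eta>0$ and a deterministic polynomial-time algorithm with the following property. For every network with $\nu(\Gamma)\le q$ and $n\ge\eta^{-6}$, it returns a stable island with at least $(\ell(q)-\epsilon)n$ nodes and rate $\eta n$.

*Proof:* Write $\ell=\ell(q)$. If $q<1/4$, choose a rational $t$ with $\max\{1-\ell,\ell-\epsilon\}<t<\ell$. The roots of $t^2-t+q$ are $1-\ell$ and $\ell$, so $1-q/t>t$. If $q\ge1/4$, choose a rational $t$ with $\max\{0,\ell-\epsilon\}<t<\ell$. Then $t/(t+2q)>t$. In either case there is a rational $\eta\in(0,1/20]$ with

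$$\max\{1-q/t,\ t/(t+2q)\}\ge t+20\eta .$$

The matrix $B$ of (1) has $b\le2qn^2$. Theorem 1 with $\mu=tn$ gives $|S|\ge(t+19\eta)n$ and $L_S(B)\preceq(t+18\eta)nI$. By (1), $S$ has rate $\eta n$. ■

## V. Limits on Stable Islanding

The function $u$ comes from a simple example. Split the nodes into positive cliques of size $sn$ and one smaller remainder, and give all other pairs a tiny negative weight. The mean weight is close to $\varphi(s)$. Any set that meets two cliques has a cut of negative weight and is unstable.

This example is barely unstable, so a faint signal between the cliques can decide whether they can be joined. We use that signal to encode an independent set problem, and we then round all weights to $\pm1$.

### A. Construction

We begin with the rounding step.

*Lemma 6:* Given a network $P$ and a partition of $V$ into $p$ groups, one can compute in polynomial time a complete $\pm1$ network $\Gamma$ such that $F=\Gamma-P$ satisfies $\|F\|\le2n^{3/4}$. Moreover, $\|L_S(F)\|\le2(p+1)n^{3/4}$ for every union $S$ of groups.

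*Proof:* For $i<j$, choose $\Gamma_{ij}\in\{\pm1\}$ independently with mean $P_{ij}$. Then $\mathbb EF_{ij}=0$, $\mathbb EF_{ij}^2\le1$, and $\mathbb EF_{ij}^4\le4$. With $U$ ranging over the groups, let

$$\Psi=\mathrm{tr}\,F^4+\sum_i\sum_U\Big(\sum_{j\in U}F_{ij}\Big)^4 .$$

A closed walk $i,j,k,l$ contributes to $\mathbb E\,\mathrm{tr}\,F^4$ only if $i=k$ or $j=l$. Hence $\mathbb E\,\mathrm{tr}\,F^4\le2\sum_i\mathbb E(\sum_jF_{ij}^2)^2\le8n^3$. The term indexed by $(i,U)$ has expectation at most $4|U|^2$, so $\mathbb E\Psi\le12n^3$.

Lemma 1 gives an outcome with $\Psi\le16n^3$. Then $\|F\|$ and every $|\sum_{j\in U}F_{ij}|$ are at most $2n^{3/4}$. These quantities bound the off-diagonal and diagonal parts of $L_S(F)$. ■

Fix $q\in(0,1/2)$ and a rational $\epsilon\in(0,1/2)$. Choose a rational $s$ with $u(q)<s<\min\{1,u(q)+\epsilon/2\}$, and set

$$k=\lceil1/s\rceil,\qquad s_1=\cdots=s_{k-1}=s,\qquad s_k=1-(k-1)s,\qquad\beta=\epsilon s_k .$$

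Then $\sum_rs_r^2=\varphi(s)>1-2q$. Also $k\beta\le\epsilon$, and $s_r\ge2\beta$ for every $r$.

Let $(H,\kappa)$ be an instance of Lemma 2 with $C=8k^2/\epsilon^2$. We may assume that its order $h$ is large, and asymptotic notation refers to $h\to\infty$. With $N$ a common denominator of $s$ and $\beta$, put

$$n=Nh^{21},\qquad m=\frac{\beta n}{h},\qquad\theta=\frac{4k^2m^2\kappa}{\epsilon^2n^2},\qquad\gamma=\frac{\beta\theta}{100}.$$

We have $\theta\le4/h\le1$ and $\gamma\theta=\Omega(h^{-4})$.

Split $V$ into parts $V_1,\ldots,V_k$ with $|V_r|=s_rn$. In each part, give each vertex of $H$ as a label to its own group of $m$ nodes. The remaining $(s_r-\beta)n$ nodes of the part form one unlabeled group. Let $R_{ij}=1$ if $i$ and $j$ have the same label, $R_{ij}=-1$ if their labels are adjacent in $H$, and $R_{ij}=0$ otherwise. For $i\ne j$, define

$$P_{ij}=\begin{cases}1,&i,j\text{ in the same part},\\ \gamma(R_{ij}-\theta),&\text{otherwise}.\end{cases}$$

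Entries between parts have absolute value at most $2\gamma$.

Let $\Gamma=P+F$ be given by Lemma 6 for these $p=k(h+1)$ groups. The rounding error is small on the scale $\gamma\theta n$, since

$$2(p+1)n^{3/4}=O(nh^{-17/4})=o(\gamma\theta n).\tag{4}$$

For large $h$ we also have

$$\Gamma(V,V)\ge\varphi(s)n^2-n-2\gamma n^2-2n^{7/4}\ge(1-2q)n^2,$$

and so $\nu(\Gamma)\le q$.

### B. Verification of Island Stability

For $S\subseteq V$, write $S_r=S\cap V_r$. We first show that, if $H$ has no large independent set, then every large set of nodes has a negative cut.

*Lemma 7:* If $\alpha(H)\le\kappa$ and $h$ is large, then $\mathrm{OPT}(\Gamma)\le(u(q)+\epsilon)n$.

*Proof:* Let $A_H$ be the adjacency matrix of $H$. For $r\ne r'$,

$$R(S_r,S_{r'})=m^2y^T(I-A_H)y',$$

where $y,y'\in[0,1]^h$ list the fractions of the labeled groups that $S_r$ and $S_{r'}$ contain. This bilinear form is maximized at indicators of vertex sets $Y,Y'$. There its value is at most $|Y\cap Y'|$ minus the number of edges inside $Y\cap Y'$. Deleting one end of each such edge leaves an independent set, so the value is at most $\alpha(H)$. Hence $R(S_r,S_{r'})\le m^2\kappa$.

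Now let $|S|>(u(q)+\epsilon)n$, and let $S_r$ be its largest piece. Then $|S_r|\ge\epsilon n/k$. Since $|S_r|\le sn$, we also have $|S\setminus S_r|\ge\epsilon n/2$. It follows that

$$P(S_r,S\setminus S_r)\le\gamma\Big(km^2\kappa-\frac{\theta\epsilon^2n^2}{2k}\Big)=-\frac{\gamma\theta\epsilon^2n^2}{4k}.$$

By (4), rounding changes this sum by at most $n\|F\|=o(\gamma\theta n^2)$. The indicator $x$ of $S_r$ therefore satisfies $x^TL_S(\Gamma)x=\Gamma(S_r,S\setminus S_r)<0$. ■

Conversely, a large independent set allows all the parts to be joined.

*Lemma 8:* If $\alpha(H)\ge C\kappa$ and $h$ is large, then $\mathrm{OPT}(\Gamma)\ge(1-\epsilon)n$.

*Proof:* Fix a maximum independent set of $H$. Let $S$ consist of the unlabeled nodes and the nodes with a label in that set. Then $S$ is a union of groups, $|S|\ge(1-\epsilon)n\ge n/2$, and $|S_r|\ge\beta n$. Since $m^2C\kappa=2\theta n^2$,

$$P(S_r,S_{r'})\ge\gamma(m^2C\kappa-\theta n^2)=\gamma\theta n^2\qquad(r\ne r').\tag{5}$$

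Let $x\in\mathbb R^S$ be orthogonal to $\mathbf 1$. Write $x=v+w$, where $v$ takes a constant value $v_r$ on each $S_r$ and $w$ sums to zero on each $S_r$. Then $v\perp\mathbf 1$ and $v\perp w$.

The edges inside parts contribute at least $\beta n\|w\|^2$ to $x^TL_S(P)x$. Let $L'$ be the Laplacian on $S$ of the edges of $P$ between parts, so that $\|L'\|\le4\gamma n$. By (5),

$$v^TL'v\ge\gamma\theta\sum_{r<r'}|S_r||S_{r'}|(v_r-v_{r'})^2=\gamma\theta|S|\,\|v\|^2 .$$

Using $8\|v\|\|w\|\le\theta\|v\|^2/4+64\|w\|^2/\theta$ and $\theta\le1$, we obtain

$$\begin{aligned}\frac{x^TL_S(P)x}{n}&\ge\frac{\gamma\theta}2\|v\|^2-8\gamma\|v\|\|w\|+(\beta-4\gamma)\|w\|^2\\&\ge\frac{\gamma\theta}4\|v\|^2+\Big(\beta-\frac{68\gamma}\theta\Big)\|w\|^2\ \ge\ \frac{\gamma\theta}4\|x\|^2 .\end{aligned}$$

By Lemma 6 and (4), $\|L_S(F)\|\le\gamma\theta n/8$ for large $h$. Hence $S$ has rate $\gamma\theta n/8$ in $\Gamma$ and is a stable island. ■

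*Theorem 3:* Fix $q\in(0,1/2)$ and $0<\epsilon<(1-u(q))/2$. For complete $\pm1$ networks with at most a fraction $q$ of negative edges, it is NP-hard to distinguish

$$\mathrm{OPT}(\Gamma)\ge(1-\epsilon)n\quad\text{from}\quad\mathrm{OPT}(\Gamma)\le(u(q)+\epsilon)n .$$

Arbitrarily large networks of the second kind exist.

*Proof:* Decreasing $\epsilon$ only strengthens the statement, so we may take it to be rational. The construction runs in time polynomial in $h$, and hardness follows from Lemmas 2, 7, and 8. For the last claim, take $H$ complete and $\kappa=1$. ■

### C. Optimality Bounds

We can now compare the two sides.

*Corollary 1:* The following hold, where (ii)–(iv) assume P $\ne$ NP. All four statements remain true if only complete $\pm1$ networks are allowed.

(i) For $0<q<1/2$, we have $\ell(q)\le\sigma(q)\le u(q)$. The bounds coincide if $q\le1/4$ or $1/(1-2q)$ is an integer, and otherwise differ by at most $1/24$. For $q\ge1/2$, we have $\sigma(q)=0$.

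(ii) The same holds with $\rho$ in place of $\sigma$.

(iii) On networks of negativity at most a fixed $q$, Problem 1 has a polynomial-time $1/2$-approximation if $q<1/4$, and has none if $q>1/4$.

(iv) For every fixed $q>0$, the minimum number of lost nodes, $n-\mathrm{OPT}(\Gamma)$, has no polynomial-time constant-factor approximation on these networks.

*Proof:* Theorem 2 gives the lower bounds, since $\mathrm{OPT}\le n$ and networks of bounded size can be solved exhaustively. Theorem 3 gives $\sigma(q)\le u(q)$. It also gives $\rho(q)\le u(q)$, because a ratio $c>u(q)$ would separate its two cases once $c(1-\epsilon)>u(q)+\epsilon$. Both $\sigma$ and $\rho$ are nonincreasing, and $u(q)\to0$ as $q\to1/2$. This settles $q\ge1/2$.

For $s\ge1/2$ we have $\varphi(s)=s^2+(1-s)^2$, so $u=\ell$ when $q\le1/4$. For $q>1/4$, let $j=\lfloor1/u\rfloor\ge2$. Then

$$u-\ell=u-\varphi(u)=(1-ju)\big((j+1)u-1\big)\le\frac1{4j(j+1)}\le\frac1{24}.$$

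The difference vanishes when $1/(1-2q)$ is an integer, since then $u=1-2q$.

Part (iii) holds because $\ell(q)>1/2$ for $q<1/4$ and $u(q)<1/2$ for $q>1/4$. For (iv), we may assume $q<1/2$. The two cases of Theorem 3 lose at most $\epsilon n$ and at least $(1-u(q)-\epsilon)n$ nodes, and $\epsilon$ can be arbitrarily small. ■

Table I evaluates the bounds. With 40% negative edges in a large complete $\pm1$ network, about one fifth of the nodes can always be saved. Saving any fixed larger share is NP-hard, even when a stable island containing 99% of the nodes exists.

| Negativity $q$ | 0.1 | 0.2 | 0.25 | 0.3 | 1/3 | 0.4 |
|---|---|---|---|---|---|---|
| Guarantee $\ell(q)$ | 0.887 | 0.724 | 0.5 | 0.4 | 1/3 | 0.2 |
| Limit $u(q)$ | 0.887 | 0.724 | 0.5 | 0.439 | 1/3 | 0.2 |

TABLE I: Bounds on the guaranteed share $\sigma(q)$ and, if P $\ne$ NP, on the approximation ratio $\rho(q)$.

## VI. Sparse Networks

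The test systems of [1] are sparse, so Table I does not describe them. For sparse networks in general, even a tiny fraction of negative edges rules out any constant guarantee.

*Proposition 1:* Fix $\epsilon\in(0,1/2)$. Consider networks of maximum degree four, with edge weights in $\{1/3,-1\}$, in which at most a fraction $\epsilon$ of the edges are negative. It is NP-hard to distinguish $\mathrm{OPT}(\Gamma)\ge(1-\epsilon)n$ from $\mathrm{OPT}(\Gamma)\le n^\epsilon$.

*Proof:* Given a 3-CNF formula with $c$ clauses, build a gadget as follows. Each clause has an entry node and an exit node. They are joined by three internally disjoint paths, one for each literal occurrence in the clause. Each exit is joined to the entry of the next clause. Every path has $3c$ interior nodes, indexed by the occurrences in the formula. For complementary occurrences $o,o'$, join node $o'$ of path $o$ to node $o$ of path $o'$ with weight $-1$. All other edges have weight $1/3$.

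Let $g$ be the number of nodes in the gadget. By repeating clauses, we may assume $g\ge1/\epsilon$. Let $a=\lceil3/\epsilon\rceil$, and place $g^a$ copies of the gadget in series. Follow each copy by a connecting path of $g^2$ new nodes, with weights $1/3$. Then $n=g^a(g+g^2)$. At most $g^{a+1}$ of the at least $g^{a+2}$ edges are negative.

If an island contains both ends of a negative edge, its Laplacian has a diagonal entry of at most $2/3-1<0$. An island is therefore stable exactly when it induces no negative edge.

If the formula is satisfiable, fix a satisfying assignment. Keep all entries, exits, and connecting paths, together with the path of one true literal in each clause of each copy. This is a stable island with at least $g^{a+2}\ge(1-\epsilon)n$ nodes.

Conversely, a stable island that meets two connecting paths crosses a gadget. It then contains a full literal path of every clause, with no two complementary, so the formula is satisfiable. For an unsatisfiable formula, every stable island thus has at most $g^2+2g\le g^3\le n^\epsilon$ nodes. ■

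## VII. Conclusions

We studied how many nodes of a signed consensus network can be kept in one stable island. For dense networks, a spectral Turán-type theorem gave a deterministic guarantee, and weakly coupled cliques gave both extremal examples and hard instances. The two sides agree for every negativity up to $1/4$ and on an infinite sequence tending to $1/2$. Unless P = NP, the threshold for $1/2$-optimal islanding is negativity $1/4$, and the threshold for any constant ratio is $1/2$.

The results are asymptotic, assume unit costs, and come with constants that we have not optimized. For the remaining $q\in(1/4,1/2)$, a gap of at most $1/24$ is left open. We expect $u(q)$ to be the correct value there, but we have not proved this.
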